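# Segmenting Time Series under Nuisance Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the changes in one parameter $\theta(F_t)$ of a time series can be found when the rest of the distribution may break or drift. For every sufficiently smooth functional $\theta$, we obtain the minimax localization error and the detection boundary up to constant factors. There are exactly two cases. If the level sets of $\theta$ are convex, a change of size $\delta$ can be located to within $\delta^{-2}$ whatever the nuisance does. Otherwise the minimax error is $\delta^{-2}+\omega(g_\delta)/\delta$, where $\omega(u)$ bounds the quadratic variation of $F_t$ at lag $u$, and $g_\delta$ is the lag at which the mixing bound falls to $\delta$. One algorithm attains these rates without knowledge of $\omega$, and a self-normalized version needs no long-run variance estimate. In the second case, any test that retains root-$n$ power under merely summable mixing is invalidated by an arbitrarily slowly growing number of nuisance breaks.

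*Keywords*: Change-point detection; Convex level sets; Minimax rate; Nonstationarity; Self-normalization; Temporal dependence

## 1 Introduction

Change-point analysis is usually directed at one feature of the data. A risk manager may ask whether a correlation has changed, knowing that means and volatilities change all the time. For the mean of an independent sequence, the statistical limits of segmentation are well understood; see Verzelen et al. (2023). Much less is known for a general parameter of a dependent series.

Zhao, Jiang and Shao (2022) introduced a procedure, SNCP, that segments a time series according to a functional $\theta(F_t)$ chosen by the user. It builds on self-normalization (SN; Shao, 2010; Shao and Zhang, 2010), and one of its attractions is that it reports which feature changed. Their simulations include breaks that leave $\theta$ unchanged, which we call *nuisance breaks*. Their theory excludes such breaks, since the series must be stationary between changes of $\theta$. It also restricts the behavior of $\theta$ on mixtures of segments. The resulting localization error is of order $\sqrt n/\delta$, and a refinement to the optimal order is proved for the mean.

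Several methods tolerate nuisance variation. For the mean, see Zhou (2013) and the self-normalized test of Heinrichs and Mies (2026). Dette, Wu and Zhou (2019) treat correlations. The closest work is Mies (2023), who tests smooth functions of moments through a first-order correction of a local pilot estimator. Such a correction calls for a pilot error of order $o(n^{-1/4})$, which for Hölder drift means an exponent above $1/2$. For quadratic functionals, differencing tolerates rougher means (Wang et al., 2008; Tecuapetla-Gómez and Munk, 2017). Luo et al. (2026) obtain optimal localization when all moments up to a given order are piecewise constant and a change in any of them is a target. These works leave open what nuisance variation must cost for a general parameter, and how the cost depends on serial dependence.

In this paper we answer that question. Call $\theta$ *flat* if its level sets are convex, and *curved* otherwise. Means, ratios of means and quantiles are flat. Variance, correlation and Kendall's tau are curved. Convex level sets are familiar as a necessary condition for elicitability (Gneiting, 2011). Let $b(u)$ bound the $\beta$-mixing coefficients, let $\omega(u)$ bound $\sum_t\|F_{t+u}-F_t\|^2$ within segments, and put

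$$
g_\delta=\min\{g\ge1:b(g)\le\delta\},\qquad
\Lambda=\begin{cases}\delta^{-2},&\theta\text{ flat},\\ \delta^{-2}+\omega(g_\delta)/\delta,&\theta\text{ curved}.\end{cases}\tag{1}
$$

We prove that changes of size $\delta$ can be recovered when $\Lambda\ll n$, that the minimax localization error is then of order $\Lambda$, and that they cannot even be reliably detected when $\Lambda\gg n$. There are no logarithmic gaps. For example, root-$n$ segmentation of a correlation survives $\sqrt n$ nuisance breaks under independence, $\sqrt n/\log n$ under geometric mixing, and only boundedly many if the sum of the mixing coefficients is all that is controlled.

The upper bound rests on writing a smooth functional as a rapidly convergent series of polynomials in $F$. The construction is an iterated bootstrap correction (see Jiao and Han, 2020) with doubling resample sizes. Series of this kind appear for one Bernoulli parameter in Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011). The lower bound uses Le Cam's mixture method. We construct a stationary mixing series that is exactly a mixture of independent series, all of which have a different value of $\theta$. A related balance between lag and mixing coefficient arises in conformal prediction (Barber and Pananjady, 2025).

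Section 2 treats estimation within one segment. Section 3 gives the segmentation algorithm and the main results, and Section 4 concludes. All proofs are in the supplementary material.

Throughout, $Y_t$ takes values in a Borel set $\mathcal Y\subset\mathbb R^p$, $\mathcal M$ is the set of probability measures on $\mathcal Y$, and $\mathrm e_y$ is the point mass at $y$. The total variation norm is $\|\cdot\|$, and $d_{TV}(P,Q)=\|P-Q\|/2$. For an interval $I$ we put $\widehat F_I=|I|^{-1}\sum_{t\in I}\mathrm e_{Y_t}$ and $\bar F_I=|I|^{-1}\sum_{t\in I}F_t$. For a bounded kernel $K$ and signed measures $\nu_i$, we write $K(\nu_1,\dots,\nu_r)=\int K\,d\nu_1\cdots d\nu_r$.

## 2 Single-segment Estimation

We observe $Y_1,\dots,Y_n$, whose marginal laws $F_t$ lie in a nonempty convex set $\mathcal F\subset\mathcal M$. There are unknown points $0=k_0<k_1<\dots<k_{m_o+1}=n$, with $m_o\ge0$, such that

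$$\theta(F_t)=\theta_i\quad\text{for }k_{i-1}<t\le k_i,\qquad \theta_{i+1}\neq\theta_i .$$

The intervals $(k_{i-1},k_i]$ are the *segments*, and they need not be stationary. The functional is flat if every set $\{F\in\mathcal F:\theta(F)=x\}$ is convex, and curved otherwise.

### 2.1 A bias-corrected estimation procedure

Let $I$ be an interval of length $L$ inside the $i$th segment. The plug-in estimator $\widehat\theta_I=\theta(\widehat F_I)$ targets $\theta(\bar F_I)$. This equals $\theta_i$ when $\theta$ is flat, but can be far from it when $\theta$ is curved. We therefore need an estimator that mainly combines observations close in time.

For $f:\mathcal M\to\mathbb R$, let $B_rf(F)=Ef(r^{-1}\sum_{i\le r}\mathrm e_{X_i})$, where the $X_i$ are i.i.d. with law $F$. Starting from $f_0=\theta$, define for $l\ge0$ and $r=2^l$

$$
K_l(y_1,\dots,y_r)=f_l\Big(\frac1r\sum_{i=1}^r\mathrm e_{y_i}\Big),\qquad p_l=B_rf_l,\qquad f_{l+1}=f_l-p_l .
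$$

Thus $K_l$ is symmetric and $p_l(F)=K_l(F,\dots,F)$.

Let $g$ and $L\ge2g$ be powers of two. Cut $I$ into $J=L/g$ consecutive blocks of length $g$, with empirical measures $W_1,\dots,W_J$. For $r=2^l\le J/2$, cut $\{1,\dots,J\}$ into runs of $2r$ consecutive indices, and split each run into its odd and its even members. This gives a partition $\mathcal G_l$ into $J/r$ groups of size $r$. Writing $W_G=(W_j)_{j\in G}$, define

$$
\widetilde\theta_I=\sum_{l:\,2^l\le J/2}T_l,\qquad T_l=\frac{2^l}{J}\sum_{G\in\mathcal G_l}K_l(W_G).\tag{2}
$$

Each level estimates the bias left by the earlier ones. Later levels look further in time, but their kernels are much smaller.

### 2.2 Assumptions and theoretical results

We measure smoothness by iterated influence functions. Fix $y_0\in\mathcal Y$.

**Definition 2.1.** A map $f:\mathcal M\to\mathbb R$ has *$s$ bounded derivatives* if there are bounded measurable functions $f^{(j)}(F;y_1,\dots,y_j)$, $0\le j\le s$, with $f^{(0)}=f$ and $f^{(j)}=0$ whenever $y_j=y_0$, such that for $j<s$, all $F,G\in\mathcal M$ and all $\mathbf y\in\mathcal Y^j$,

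$$
f^{(j)}(G;\mathbf y)-f^{(j)}(F;\mathbf y)=\int_0^1\!\!\int f^{(j+1)}\big(F+u(G-F);\mathbf y,y\big)\,(G-F)(dy)\,du.\tag{3}
$$

We write $\|f\|_{(s)}=\max_{j\le s}\sup|f^{(j)}|$ and $\dot f_F(\nu)=\int f^{(1)}(F;y)\,\nu(dy)$.

**Assumption 2.1.** (i) $\theta$ has 12 bounded derivatives. (ii) For each $F\in\mathcal F$, the map $G\mapsto\dot\theta_F(G-F)$ takes both signs on $\mathcal F$.

Part (ii) excludes critical points and is used only for lower bounds. Section S.1 gives examples, including smooth functions of bounded moments, rank correlations and smooth L-functionals.

Let $\beta(u)$ be the maximum over $s$ of the $d_{TV}$ distance between the joint law of $(Y_t)_{t\le s}$ and $(Y_t)_{t\ge s+u}$ and the product of their laws. Put $\beta(0)=1$.

**Assumption 2.2.** $\sum_{u\ge1}\beta(u)\le A$, and $\beta(u)\le b(u)$ for $u\ge1$, where $u\,b(u)$ is nonincreasing and $b(1)\le A$.

The choice $b\equiv0$ means independence. Since $\beta$ is nonincreasing, the choice $b(u)=A/u$ imposes nothing beyond the bound on the sum.

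**Assumption 2.3.** For all $u\ge1$, $\sum_t\|F_{t+u}-F_t\|^2\le\omega(u)$, where the sum is over those $t$ for which $t$ and $t+u$ lie in the same segment. Here $\omega$ is nondecreasing and $\omega(u)/u^2$ is nonincreasing.

Stationary segments satisfy this with $\omega\equiv0$, while $\omega\equiv4n$ imposes no restriction. With $N$ nuisance breaks at arbitrary locations we may take $\omega(u)=4Nu$. Hölder drift of exponent $s\le1$ in rescaled time gives $\omega(u)\propto n(u/n)^{2s}$.

For $t\in I$, define $\xi_t=\dot\theta_{F_t^\circ}(\mathrm e_{Y_t}-F_t)$, where $F_t^\circ=\bar F_I$ if $\theta$ is flat and $F_t^\circ=F_t$ if $\theta$ is curved.

**Theorem 2.1.** *Suppose Assumptions 2.1(i), 2.2 and 2.3 hold, and let $I$ be an interval of length $L$ in the $i$th segment. There are constants $C_1=C_1(\theta)>0$ and $C=C(\theta,A)$ with the following properties.*

*(i) If $\theta$ is flat, then $E(\widehat\theta_I-\theta_i)^2\le C/L$.*

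*(ii) If $g$ and $L\ge2g$ are powers of two, then*

$$
|E\widetilde\theta_I-\theta_i|\le C_1\Big\{b(g)+\frac{\omega(g)+g}{L}\Big\},\qquad \operatorname{Var}(\widetilde\theta_I)\le\frac CL .\tag{4}
$$

*(iii) Let $b$ be fixed and summable, and let $L\to\infty$. If $\theta$ is flat, then $\widehat\theta_I=\theta_i+L^{-1}\sum_{t\in I}\xi_t+o_p(L^{-1/2})$. If $\theta$ is curved, the same expansion holds for $\widetilde\theta_I$, provided $g\to\infty$ and the bias bound in (4) is $o(L^{-1/2})$.*

In the curved case, each observation enters the expansion through the influence function of its own law $F_t$, although $F_t$ is never estimated.

## 3 Multiple Change-point Estimation

As in Zhao et al. (2022), we fix $\epsilon\in(0,1/4]$ and suppose that every segment has length at least $\epsilon n$. From now on, $\widetilde\theta_I$ is to be read as $\widehat\theta_I$ if $\theta$ is flat or if $|I|<2g$.

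### 3.1 The segmentation algorithm

Let $h$ be the largest power of two not exceeding $\epsilon n/8$. Define the *cells* $I_j=((j-1)h,jh]$ for $1\le j\le M=\lfloor n/h\rfloor$. Put $\kappa=\lceil40C_1\rceil$, and let $\bar g(x)$ be the smallest power of two $g$ with $b(g)\le x/\kappa$, or $\infty$ if there is none.

**Algorithm 1.** The input consists of an estimate $\bar\theta_j$ and a radius $\rho_j$ for each cell.

1. Flag $j\in\{2,\dots,M-2\}$ if $|\bar\theta_{j+1}-\bar\theta_{j-1}|>\rho_{j-1}+\rho_{j+1}$. Let $\widehat m$ be the number of maximal strings of consecutive flagged indices.
2. For each string, with first index $j$, set $\theta^-=\bar\theta_{j-1}$, $\theta^+=\bar\theta_{j+2}$, $g=\bar g(|\theta^+-\theta^-|)$ and $\widehat k=jh$. Then repeat the following for $\ell=h/2,h/4,\dots,1$.
   - Cut $(\widehat k-2\ell,\widehat k+2\ell]$ into four intervals of length $\ell$.
   - Let $S$ be the number of them on which $\widetilde\theta_I$, with block length $g$, is closer to $\theta^-$ than to $\theta^+$.
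   - Replace $\widehat k$ by $\widehat k+(S-2)\ell$.
3. Return the final values $\widehat k_1,\dots,\widehat k_{\widehat m}$.

The analysis needs no control of estimates on intervals that straddle a change-point. This is why no condition on mixtures of different segments appears.

### 3.2 Assumptions and theoretical results

Let $\mathcal P$ be the class of laws of $(Y_1,\dots,Y_n)$ that satisfy Assumptions 2.2 and 2.3, have segments of length at least $\epsilon n$, and have $|\theta_{i+1}-\theta_i|\ge\delta$ for all $i\le m_o$. The risk of a procedure at tolerance $\iota$ is

$$
\mathcal R(\iota)=\sup_{P\in\mathcal P}P\Big(\widehat m\ne m_o\ \text{ or }\ \max_{i\le m_o}|\widehat k_i-k_i|>\iota\Big).
$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and define $\Lambda$ by (1). There are positive constants $c,C,\delta_0$, depending only on $\theta,\mathcal F,A$ and $\epsilon$, such that the following hold for all $n\ge8$, all $0<\delta\le\delta_0$ and all admissible $b$ and $\omega$.*

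*(i) Run Algorithm 1 with $\rho_j=\delta/8$ and $\bar\theta_j=\widetilde\theta_{I_j}$, computed with block length $\bar g(\delta)$. Then*

$$\mathcal R(\iota)\le \frac{C}{\iota\delta^2}\qquad\text{whenever } C\Lambda\le\iota\le n .$$

*(ii) Every procedure has $\mathcal R(\iota)\ge1/3$ for $\iota\le c\min(\Lambda,n)$.*

*(iii) For every test $\phi$ there are $P_0,P_1\in\mathcal P$ with*

$$P_0(\phi=1)+P_1(\phi=0)\ge1-C\delta-C\sqrt{n/\Lambda}.$$

*Here $P_0$ has independent observations and constant $\theta$, and $P_1$ consists of two stationary segments.*

*For $\omega(u)=4Nu$, parts (ii) and (iii) remain true in the smaller class where $F_{t+1}\ne F_t$ for at most $N$ values of $t$ other than the change-points.*

The procedure in (i) does not use $\omega$, so it is rate optimal for all nuisance classes at once. The smallest detectable change is found by solving $\Lambda\asymp n$. Table 1 gives the solutions for nuisance breaks, valid as long as they are below $\delta_0$.

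**Table 1.** Minimax orders for a curved functional with $N$ nuisance breaks. For a flat functional they are $\delta^{-2}$ and $n^{-1/2}$, for every $N$.

| Dependence | Localization error | Smallest detectable change | Largest $N$ allowing $n^{-1/2}$ |
|---|---|---|---|
| independent | $\delta^{-2}+N/\delta$ | $n^{-1/2}+N/n$ | $\sqrt n$ |
| geometric mixing | $\delta^{-2}+N\log(1/\delta)/\delta$ | $n^{-1/2}+(N/n)\log(n/N)$ | $\sqrt n/\log n$ |
| $b(u)=Au^{-a}$, $a>1$ | $\delta^{-2}+N\delta^{-1-1/a}$ | $n^{-1/2}+(N/n)^{a/(a+1)}$ | $n^{(a-1)/(2a)}$ |
| only $\sum_{u\ge1}\beta(u)\le A$ | $(N+1)\delta^{-2}$ | $\sqrt{(N+1)/n}$ | $O(1)$ |

For drift with $\omega(u)=n(u/n)^{2s}$ and $b(u)=Au^{-a}$, the smallest detectable change in a curved functional is $n^{-1/2}+n^{-2sa/(2s+a)}$. The parametric rate is therefore attainable if and only if $1/(2s)+1/a\le2$. Under geometric mixing, any $s>1/4$ suffices.

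The last row of Table 1 limits methods that, like SNCP, aim to work without knowing how fast the dependence decays.

**Corollary 3.1.** *Let $\theta$ be curved and satisfy Assumption 2.1, and let $N_n\to\infty$ arbitrarily slowly. Suppose that, whenever $n\delta_n^2\to\infty$, the tests $\phi_n$ have power tending to one uniformly over series with two stationary segments of length at least $\epsilon n$, a change of size at least $\delta_n$, and $\sum_{u\ge1}\beta(u)\le1$. Then there are independent series with constant $\theta$ and at most $N_n$ nuisance breaks on which $\phi_n$ rejects with probability tending to one.*

For flat $\theta$ there is no such conflict. By Theorem 2.1(i), it suffices to compare $\sqrt n\max_{j,j'}|\widehat\theta_{I_j}-\widehat\theta_{I_{j'}}|$ with a large constant.

**Remark 1** (Quantiles). The $\tau$-quantile is flat but not smooth. Suppose the distribution functions satisfy $\pm\{F_t(\theta(F_t)\pm x)-\tau\}\ge c_0x$ for $0<x\le\delta_0$. Within a segment, $\bar F_I$ inherits this property, so Chebyshev's inequality gives $P(|\widehat\theta_I-\theta_i|>\delta/8)\le C/(|I|\delta^2)$. The proof of Theorem 3.1(i) uses nothing else about the estimator. That part therefore holds for quantiles with $\Lambda=\delta^{-2}$.

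### 3.3 Extension to self-normalized thresholds

The radii in Theorem 3.1(i) depend on $\delta$. In the root-$n$ regime they can be replaced by self-normalizers. The long-run variance may now vary arbitrarily in time, so we use the group $t$-statistic of Ibragimov and Müller (2010).

Fix a level $\alpha\in(0,1)$ and a power of two $q\ge2$. Cut each cell into $q$ equal subcells, and compute $\widetilde\theta_I$ on each with a block length $g_n$ that is a power of two. Let $\bar\theta_j$ and $s_j^2$ be the sample mean and sample variance of the $q$ values in cell $j$. Put $\rho_j=t^*s_j/\sqrt q$, where $t^*$ is the $1-\alpha/(2M)$ quantile of Student's law with $q-1$ degrees of freedom.

**Theorem 3.2.** *Suppose Assumption 2.1(i) holds, $b$ is fixed and summable, $\delta\le1$ and $n\delta^2\to\infty$. Consider a sequence of laws in $\mathcal P$ such that $|I|^{-1}\operatorname{Var}(\sum_{t\in I}\xi_t)$ is bounded away from zero over the subcells $I$ that lie in a segment. If $\theta$ is curved, suppose also that*

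$$
g_n\to\infty,\qquad b(g_n)+\frac{\omega(g_n)+g_n}{n}=o(n^{-1/2}).\tag{5}
$$

*Then, for any $\iota_n$ with $\iota_n/\Lambda\to\infty$,*

$$\liminf_{n\to\infty}P\Big(\widehat m=m_o\ \text{ and }\ \max_{i\le m_o}|\widehat k_i-k_i|\le\iota_n\Big)\ge1-\alpha .$$

This procedure uses neither $\delta$ nor a long-run variance estimate, and it attains the minimax localization rate. When $m_o=0$, the theorem bounds the asymptotic false positive probability by $\alpha$.

**Remark 2** (Sharpness of (5)). Let $g^*$ be the value of $g_\delta$ at $\delta=n^{-1/2}$. Summability of $b$ gives $g^*=o(\sqrt n)$. If $\omega(g^*)=o(\sqrt n)$, then (5) holds when $g_n/g^*$ diverges slowly enough. Conversely, suppose $\omega(g^*)/\sqrt n\to\infty$. For $\delta=T/\sqrt n$ with $T$ an integer, we have $g^*\le Tg_\delta$, and hence $\Lambda/n\ge\omega(g^*)/(T^3\sqrt n)$. By Theorem 3.1(iii), some changes with $n\delta^2\to\infty$ are then undetectable.

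## 4 Conclusion

For smooth functionals, convexity of the level sets decides whether nuisance variation makes segmentation harder. When it does, the cost is governed by one number, the quadratic variation of the nuisance at the lag where the mixing bound equals the size of the change.

The results have limits. Bounded derivatives restrict moment-based functionals to bounded data, the relative spacing $\epsilon$ is fixed, and the constants are not sharp. We have not studied the computational cost or the finite-sample behavior of (2). The minimax rate for curved functionals that are not smooth, such as expected shortfall, remains open.

---

## Supplementary Material

Section S.1 gives examples. Sections S.2–S.5 prove the main results, using three lemmas proved in Section S.6. The constant $C$ may change between occurrences, and $C_r$ may also depend on $r$. Assumptions 2.2 and 2.3 imply, for integers $T\ge1$ and for $\delta\le1$,

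$$
b(Tg)\le b(g)/T,\qquad \omega(Tg)\le T^2\omega(g),\qquad g_\delta\le(A+1)/\delta.\tag{S.1}
$$

## S.1 Verification of Assumption 2.1

If $K$ is bounded and symmetric in $r$ variables, then $F\mapsto K(F,\dots,F)$ has derivative

$$rK(\mathrm e_y-\mathrm e_{y_0},F,\dots,F).\tag{S.2}$$

By iteration it has bounded derivatives of all orders. For $\mathcal Y=[0,1]$ and $\psi\in C^{12}$, the L-functional $\int_0^1\psi(F[0,x])\,dx$ has $j$th derivative

$$\int_0^1\psi^{(j)}(F[0,x])\prod_{i\le j}\big(\mathbf 1\{y_i\le x\}-\mathbf 1\{y_0\le x\}\big)\,dx.$$

By the chain and product rules, any $C^{12}$ function of finitely many such functionals satisfies part (i). For a ratio, we restrict $\mathcal F$ so that the denominator exceeds a positive constant, and modify the outer function near its singularity. For correlation, we require the variances to exceed a constant. This constraint is convex because variance is concave in $F$.

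For part (ii), let $\xi$ be the influence function at $F$, centered under $F$. If $\xi$ is not almost surely zero and $G^\pm=(1\pm c\xi)F\in\mathcal F$ for small $c>0$, then $\dot\theta_F(G^\pm-F)=\pm c\int\xi^2dF$, as required.

Variance is curved, because mixing two laws with equal variances and different means increases it. Correlation and Kendall's tau vanish on product laws. They are positive on a mixture of two product laws concentrated near $(0,0)$ and $(1,1)$, so they are curved too.

## S.2 Proof of Theorem 2.1

We use three elementary facts. First, if $f$ has two bounded derivatives, then (3) shows that $f^{(1)}(F;y)$ is Lipschitz in $F$ and that

$$|f(G)-f(F)-\dot f_F(G-F)|\le\tfrac12\|f\|_{(2)}\|G-F\|^2.\tag{S.3}$$

Second, bounded functions $U$ and $V$ of two stretches of data at distance $u$ satisfy $|\operatorname{Cov}(U,V)|\le2\beta(u)\sup|U|\sup|V|$. Hence

$$\operatorname{Var}\Big(\sum_t\psi_t(Y_t)\Big)\le C\sum_t\sup|\psi_t|^2.\tag{S.4}$$

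Third, let $X_1,\dots,X_R$ be functions of consecutive stretches of length at least $2g$, with $|X_a|\le B$. We bound adjacent covariances by Cauchy–Schwarz and the others by mixing. Since $\sum_{s\ge1}\beta(2gs)\le g^{-1}\sum_{u>g}\beta(u)$, we get

$$\operatorname{Var}\Big(\sum_aX_a\Big)\le3\sum_a\operatorname{Var}(X_a)+\frac{4RB^2}{g}\sum_{u>g}\beta(u).\tag{S.5}$$

Below, $r=2^l$. By Lemma S.1, $|K_l|\le Cr^{-5}$ and $\theta=\sum_lp_l$.

**(i)** Flatness gives $\theta(\bar F_I)=\theta_i$. By Lemma S.2(a), with all intervals equal to $I$, the $L^2$ norm of $p_l(\widehat F_I)-p_l(\bar F_I)$ is at most $Cr^{-7/2}L^{-1/2}$. Summing over $l$ proves the claim.

**(ii)** Let $w_j=EW_j$, let $j(t)$ be the block containing $t$, and put $o_G=\max_{j,j'\in G}\|w_j-w_{j'}\|$. Jensen's inequality and Assumption 2.3 give

$$\sum_j\|w_{j+1}-w_j\|^2\le\frac{\omega(g)}g,\qquad\sum_{t\in I}\|F_t-w_{j(t)}\|^2\le2\omega(g).\tag{S.6}$$

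By Cauchy–Schwarz, $o_G^2$ is at most $2r$ times the sum of the squared increments $\|w_{j+1}-w_j\|^2$ in the run containing $G$. Each run contains two groups, so

$$\frac rJ\sum_{G\in\mathcal G_l}o_G^2\le\frac{4r^2\omega(g)}L.\tag{S.7}$$

*Bias from dependence.* The blocks in a group are at distance at least $g$. Lemma S.2(c) gives $|EK_l(W_G)-K_l(w_G)|\le Cr^{-4}b(g)$.

*Bias from nuisance variation.* For probability measures $\nu,\nu_1,\dots,\nu_r$, telescoping twice and using symmetry gives

$$\Big|K_l(\nu_1,\dots,\nu_r)-p_l(\nu)-\sum_aK_l(\nu_a-\nu,\nu,\dots,\nu)\Big|\le\binom r2\sup|K_l|\,\max_a\|\nu_a-\nu\|^2 .$$

Take $\nu=r^{-1}\sum_{j\in G}w_j$. When we apply this to $w_G$, the linear term vanishes. When we apply it to $(w_j,\dots,w_j)$, the linear term averages to zero over $j\in G$. Therefore

$$\Big|K_l(w_G)-\frac1r\sum_{j\in G}p_l(w_j)\Big|\le Cr^{-3}o_G^2.$$

Averaging over groups and using (S.7), we obtain

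$$\Big|ET_l-\frac1J\sum_jp_l(w_j)\Big|\le Cr^{-4}b(g)+Cr^{-1}\frac{\omega(g)}L.$$

These bounds are summable in $l$. The sum of the $p_l$ over $2^l\le J/2$ differs from $\theta$ by at most $CJ^{-5}\le Cg/L$.

Finally, expand $\theta(F_t)=\theta_i$ around $w_{j(t)}$ using (S.3). The linear terms cancel within each block, so (S.6) gives $|J^{-1}\sum_j\theta(w_j)-\theta_i|\le C\omega(g)/L$. This proves the bias bound, with a constant that depends only on $\theta$.

*Variance.* Lemma S.2(a) gives $\operatorname{Var}K_l(W_G)\le Cr^{-7}/g$. Applying (S.5) to the $J/(2r)$ runs yields

$$\operatorname{Var}(T_l)\le C\Big(\frac rJ\Big)^2\,\frac Jr\,\frac{r^{-7}}g=\frac{Cr^{-6}}L.$$

Summing the standard deviations completes the proof of (4).

**(iii)** The series $\theta=\sum_lp_l$ can be differentiated term by term along line segments, because $\sum_lr\sup|K_l|<\infty$. Hence $\xi_t=\sum_l\xi_{t,l}$, where

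$$\xi_{t,l}=rK_l(\mathrm e_{Y_t}-F_t,F_t^\circ,\dots,F_t^\circ).$$

Let $D_l=p_l(\widehat F_I)-p_l(\bar F_I)$ in the flat case. In the curved case let $D_l=T_l-ET_l$, with $D_l=0$ for $r>J/2$. There the bias is negligible by assumption, and $J\to\infty$.

By the bounds above and (S.4), the $L^2$ norm of $\sqrt L\,(D_l-L^{-1}\sum_t\xi_{t,l})$ is at most $Cr^{-3}$. By dominated convergence, it suffices to show that this norm tends to zero for each fixed $l$. In the flat case, this is Lemma S.2(b).

In the curved case, split $K_l(W_G)-K_l(w_G)$ into its linear part and a remainder. By Lemma S.2(b) and (S.5), the remainders contribute variance $o(1/L)$ to $T_l$. The linear parts add up to

$$\frac1L\sum_{t\in I}rK_l\big(\mathrm e_{Y_t}-F_t,\ w_{G(t)\setminus\{j(t)\}}\big),$$

where $G(t)$ is the group containing $j(t)$. The $t$th summand differs from $\xi_{t,l}$ by a centered function of $Y_t$ that is bounded by $C_r(o_{G(t)}+\|F_t-w_{j(t)}\|)$. By (S.4), (S.6) and (S.7), the average of these differences has variance at most $C_r\omega(g)/L^2=o(1/L)$. ∎

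## S.3 Proof of Theorem 3.1(i)

**A deviation bound.** Let $\delta\le1$, $\delta'\ge\delta$ and $x\in[3\delta'/4,5\delta'/4]$. Let $I$ lie in the $i$th segment, and let its length be a power of two $\ell\ge C_2\Lambda$. We claim that if $C_2$ is large enough and the block length is $g=\bar g(x)$, then

$$P\big(|\widetilde\theta_I-\theta_i|>\delta'/8\big)\le\frac{C}{\ell\delta^2}.\tag{S.8}$$

For flat $\theta$ this follows from Theorem 2.1(i). For curved $\theta$, (S.1) gives $b(2\kappa g_\delta)\le x/\kappa$, so $g\le4\kappa g_\delta$. Hence $\omega(g)+g\le C\delta\Lambda$, and in particular $\ell\ge2g$. The bias in (4) is at most

$$\frac{5C_1\delta'}{4\kappa}+\frac{C\delta\Lambda}{\ell}\le\frac{\delta'}{16}.$$

Chebyshev's inequality now gives (S.8).

**The number of change-points.** Let $j_i$ be the index of the cell containing $k_i$. These indices are at least 8 apart and lie in $[8,M-7]$. Every other cell lies inside a segment. Define

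$$\mathcal E=\big\{|\bar\theta_j-\theta(F_{jh})|\le\rho_j\le\delta/8\ \text{ for all }j\notin\{j_1,\dots,j_{m_o}\}\big\}.$$

On $\mathcal E$, each $j_i$ is flagged, and no index at distance 2 or more from all the $j_i$ is flagged. Thus $\widehat m=m_o$, and the first index $j$ of the $i$th string is $j_i-1$ or $j_i$. It follows that $k_i\in(jh-h,jh+h]$, that $|\theta^--\theta_i|\le\delta/8$, and that $|\theta^+-\theta_{i+1}|\le\delta/8$.

**The locations.** Put $\delta_i=|\theta_{i+1}-\theta_i|$. On $\mathcal E$ we have $|\theta^+-\theta^-|\in[3\delta_i/4,5\delta_i/4]$. Since $b(2g)\le b(g)/2$, the function $\bar g$ takes at most two values on this range.

Let $\ell_0$ be the largest power of two not exceeding $\min(\iota/3,h)$. If $C\Lambda\le\iota\le n$ with $C$ large, then $\ell_0\ge\epsilon\iota/32\ge C_2\Lambda$.

For each power of two $\ell\in[\ell_0,h/2]$, consider the grid intervals $((a-1)\ell,a\ell]$. Take the three on each side of the one containing $k_i$. They lie in the segments adjacent to $k_i$. Let $\mathcal E'$ be the event that the estimation error is at most $\delta_i/8$ on all these intervals, for both possible block lengths and for all $i$. This collection is deterministic and $m_o\le1/\epsilon$. Summing (S.8) over the geometric sequence of lengths gives $P(\mathcal E'^c)\le C/(\iota\delta^2)$.

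Now work on $\mathcal E\cap\mathcal E'$. Suppose that $k_i\in(\widehat k-2\ell,\widehat k+2\ell]$ before a step with $\ell\ge\ell_0$, and that $k_i$ lies in the $s$th of the four intervals. The other three are grid intervals from our collection, and each is classified correctly. So $S\in\{s-1,s\}$, and the new $\widehat k$ is an endpoint of the $s$th interval. Hence $k_i\in(\widehat k-\ell,\widehat k+\ell]$ after the step.

By induction, $|\widehat k-k_i|\le\ell_0$ once all steps with $\ell\ge\ell_0$ are complete. The remaining steps move $\widehat k$ by at most $2\ell_0$ in total, so the final error is at most $3\ell_0\le\iota$. For any choice of the inputs $\bar\theta_j$ and $\rho_j$, we have thus shown that

$$P\Big(\widehat m\ne m_o\text{ or }\max_i|\widehat k_i-k_i|>\iota\Big)\le P(\mathcal E^c)+\frac C{\iota\delta^2}.\tag{S.9}$$

For the inputs in part (i), we apply (S.8) with $x=\delta'=\delta$. This gives $P(\mathcal E^c)\le CM/(h\delta^2)\le C/(\iota\delta^2)$. ∎

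## S.4 Proofs of the lower bounds

Put $k=\lfloor n/2\rfloor$, and let $L$ be a positive integer with $L\le n/4$ or $L=n-k$. We construct two laws $P$ and $Q$. The law $P\in\mathcal P$ has a single change-point at $k$. The law $Q$ is a finite mixture of laws in $\mathcal P$, each with independent observations and a single change-point at $k+L$, or none if $L=n-k$. They satisfy

$$d_{TV}(P,Q)\le C\delta+C\sqrt{L/\Lambda}.\tag{S.10}$$

### S.4.1 The case $\delta^{-2}\ge\Lambda/2$

By Assumption 2.1(ii), there are laws $H_u=(1-u)H_0+uH_1$ in $\mathcal F$ and constants $c_0>0$ and $u_0\in(0,1/4]$ such that $\frac d{du}\theta(H_u)\ge c_0$ on $[0,2u_0]$.

For small $\delta$, the values of $\theta$ at $H_{u_0}$ and $H_{u_0+\delta/c_0}$ differ by at least $\delta$. The Kullback–Leibler divergence between these laws is at most that between Bernoulli laws with the same weights, hence at most $C\delta^2$. Let $P$ and $Q$ be product laws that switch from the first to the second after times $k$ and $k+L$, respectively. Pinsker's inequality gives (S.10).

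### S.4.2 The case $\omega(g_\delta)/\delta>\Lambda/2$, with $\theta$ curved

Take the path $(G_u)_{0\le u\le1}$ of Lemma S.3. Put $\psi(u)=\dot\theta_{G_0}(G_u-G_0)$ and $\chi=|\psi(1)|>0$. Set

$$v=4\delta/\chi,\qquad T=\lceil8/\chi\rceil,\qquad g=\lceil g_\delta/T\rceil,\qquad B=8\sup|\psi|/\chi.$$

Define a bump by $\varphi_a=\min\{1,\ Ba/g,\ B(g+1-a)/g\}$ for $1\le a\le g$, and $\varphi_a=0$ for all other integers $a$. Its increments are at most $B/g$, and fewer than $2g/B$ of $\varphi_1,\dots,\varphi_g$ differ from 1. Consequently

$$\Big|\frac1g\sum_{a=1}^g\psi(\varphi_a)\Big|\ge\chi-\frac{4\sup|\psi|}B=\frac\chi2.\tag{S.11}$$

Mark each integer independently with probability $v/g$. Let $U_t$ be the maximum of $\varphi_{t-s+1}$ over the marked integers $s$. The process $(U_t)$ is stationary, and $\bar G=EG_{U_0}$ lies in $\mathcal F$ by convexity.

Given the marks, draw the $Y_t$ independently, with law $G_0$ for $t\le k$, law $G_{U_t}$ for $k<t\le k+L$, and law $\bar G$ for $t>k+L$. Let $P$ be the unconditional law of the sample.

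*Under $P$, the change is at $k$.* The marginal law is $G_0$ up to time $k$ and $\bar G$ afterwards, so there is no nuisance variation. Only $g$ sites affect $U_0$. At least one of them is marked with probability at most $v$, and at least two with probability at most $v^2$. In particular $\|\bar G-G_0\|\le2v$, and (S.3) gives

$$\theta(\bar G)-\theta(G_0)=E\psi(U_0)+O(v^2)=\frac vg\sum_{a=1}^g\psi(\varphi_a)+O(v^2).$$

By (S.11), the absolute value is at least $v\chi/4=\delta$ when $\delta_0$ is small.

*The law $P$ satisfies Assumption 2.2.* Clearly $\beta(u)=0$ for $u\ge g$, so we may suppose $g\ge2$. For a cut point $s$, generate the observations after $s$ with all marks up to $s$ erased. This version is independent of the past, and it can be coupled to agree with the true future with probability at least $1-v$. Hence $\beta(u)\le2v$ for all $u\ge1$.

Since $T(g-1)<g_\delta$, (S.1) gives $b(g-1)\ge T\,b(T(g-1))>T\delta\ge2v$. Thus $\beta(u)\le b(u)$ for all $u\ge1$, and $\sum_{u\ge1}\beta(u)\le(g-1)b(g-1)\le A$. We conclude that $P\in\mathcal P$.

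*Given the marks, the change is at $k+L$.* Conditionally, the observations are independent and $\theta$ equals $\theta(G_0)$ up to time $k+L$. Let $Z$ be the number of marks in $(k,k+L]$, and suppose that there is no mark in $(k+1-g,k]$. Then, for $t\le k+L$, the conditional law of $Y_t$ is $G_{U'_t}$, where $U'_t$ is the maximum over these $Z$ bumps alone.

A difference of two maxima is at most the largest individual difference. For each bump, at most $2g$ increments at lag $u$ are nonzero. Since the path $G_u$ is Lipschitz,

$$\sum_t\|G_{U'_{t+u}}-G_{U'_t}\|^2\le C_3\,Zg\min(1,u/g)^2.$$

The shape conditions on $\omega$ give $\omega(u)\ge\omega(g)\min(1,u/g)^2$. So the conditional law belongs to $\mathcal P$ on the event

$$\mathcal A=\{\text{no mark in }(k+1-g,k]\}\cap\{C_3Zg\le\omega(g)\},$$

which has positive probability. Let $Q$ be the law of the sample given $\mathcal A$. We have $EZ=Lv/g$ and $\omega(g)\ge\omega(g_\delta)/T^2$. Markov's inequality therefore gives

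$$d_{TV}(P,Q)\le\Pr(\mathcal A^c)\le v+\frac{C_3Lv}{\omega(g)}\le C\delta+\frac{CL}\Lambda.$$

Since $d_{TV}\le1$, this implies (S.10).

For the class with $N$ nuisance breaks, take $\varphi_1=\dots=\varphi_g=1$ instead. Then (S.11) still holds, and each mark creates at most two breaks. Replace the second condition in $\mathcal A$ by $2Z\le N$. It fails with probability at most $2Lv/(gN)\le CL/\Lambda$, so (S.10) holds again.

### S.4.3 Proofs of Theorem 3.1(ii)–(iii) and Corollary 3.1

For (ii), it suffices to take $\iota=c\min(\Lambda,n)$. Put $L=\lfloor2\iota\rfloor+1$. For small $c$ and $\delta_0$ we have $L\le n/4$ and $L/\Lambda\le2c+\delta^2$, so $d_{TV}(P,Q)\le1/3$. The events of success under $P$ and under the components of $Q$ are disjoint. Hence $2\{1-\mathcal R(\iota)\}\le1+1/3$, which proves (ii).

For (iii), take $L=n-k$. In both constructions, $P_1=P$ then consists of two stationary segments. We have $Q(\phi=1)+P(\phi=0)\ge1-d_{TV}(P,Q)$. Let $P_0$ be the component of $Q$ with the largest rejection probability.

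For the corollary, we may assume $N_n\le n$. Take $A=1$, $b(u)=1/u$, $\omega(u)=4N_nu$ and $n\delta^2=\sqrt{N_n}$. Then $\delta\to0$ and $\Lambda\ge4N_n/\delta^2=4n\sqrt{N_n}$, so the bound in (iii) tends to one. By hypothesis $P_1(\phi_n=0)\to0$. Hence $P_0(\phi_n=1)\to1$. ∎

## S.5 Proof of Theorem 3.2

We use the following result of Bakirov and Székely (2006), stated as Theorem 1 in Ibragimov and Müller (2010). For $q\ge2$ independent centered normal variables with arbitrary positive variances, the usual two-sided $t$-test of nominal level at most $0.083$ rejects with probability at most that level. Here $32\le M\le16/\epsilon$, so the level $\alpha/M$ qualifies.

It suffices to argue along subsequences on which $M$ is constant. Fix a cell inside a segment, and put $L=h/q\asymp n$. By Theorem 2.1(iii), its $q$ estimation errors, multiplied by $\sqrt L$, equal $L^{-1/2}\sum_{t\in I}\xi_t+o_p(1)$, where $I$ runs over the subcells. Pass to a further subsequence on which the variances of these normalized sums converge. The limits are finite by (S.4) and positive by assumption.

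We apply Bernstein's blocking argument. Since $u\,b(u)\to0$, we can choose $\lambda_n\to0$ so slowly that $\ell_1=\lceil\lambda_n\sqrt n\rceil$ and $\ell_2=\lceil\lambda_n^2\sqrt n\rceil$ satisfy $\ell_2\to\infty$ and $(n/\ell_1)b(\ell_2)\to0$. Fill each subcell with long blocks of length $\ell_1$, each followed by a gap of length $\ell_2$.

By (S.4), the gaps and leftover points contribute variance $o(n)$. The covariances between different long blocks total at most $Cn\sum_{u>\ell_2}b(u)=o(n)$. The joint law of the long blocks is within $(n/\ell_1)b(\ell_2)$ of the product law in $d_{TV}$, and each block sum is bounded by $C\ell_1=o(\sqrt n)$. By Lindeberg's theorem, the $q$ normalized errors converge to independent centered normal variables with positive variances.

Consequently $\limsup P(|\bar\theta_j-\theta(F_{jh})|>\rho_j)\le\alpha/M$ for each cell inside a segment, and $\rho_j=O_p(n^{-1/2})=o_p(\delta)$. A union bound gives $\limsup P(\mathcal E^c)\le\alpha$.

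Finally, $\Lambda=o(n)$. This is immediate for flat $\theta$. For curved $\theta$, condition (5) and $n\delta^2\to\infty$ imply that $g_\delta\le g_n$ eventually, so $\omega(g_\delta)/\delta=o(n)$. We can therefore apply (S.9) with $\iota=\min(\iota_n,n)$, for which $\iota\delta^2\ge\iota/\Lambda\to\infty$. ∎

## S.6 Lemmas

**Lemma S.1.** *Under Assumption 2.1(i), $\sup|f_l|\le C2^{-5l}$. Hence $\sup|K_l|\le C2^{-5l}$, and $\theta=\sum_lp_l$ uniformly on $\mathcal M$.*

*Proof.* We first show that, whenever the right-hand sides are defined,

$$\|B_rf\|_{(s)}\le\|f\|_{(s)},\qquad\|f-B_rf\|_{(s)}\le\frac{C(s)}{r}\|f\|_{(s+2)}.\tag{S.12}$$

Let the $X_i$ be i.i.d. with law $F$, let the $V_i$ be uniform on $[0,1]$, all independent, and put $c_j=\prod_{i=0}^{j-1}(1-i/r)$. For $j\le r$, a $j$th derivative of $B_rf$ is

$$(B_rf)^{(j)}(F;\mathbf y)=c_j\,Ef^{(j)}\Big(\frac1r\sum_{i\le j}\{V_i\mathrm e_{y_i}+(1-V_i)\mathrm e_{y_0}\}+\frac1r\sum_{j<i\le r}\mathrm e_{X_i};\ \mathbf y\Big),$$

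and derivatives of order above $r$ vanish. This follows by induction on $j$. The right side is the integral of a bounded symmetric kernel against $F^{\otimes(r-j)}$, so (S.2) applies. By (3), the resulting difference between the values $y_{j+1}$ and $y_0$ is $r^{-1}$ times an average of $f^{(j+1)}$ over $V_{j+1}$. Since $0\le c_j\le1$, the first bound in (S.12) follows.

For the second bound we may assume $r\ge s$, since otherwise the first bound suffices. Fix $j\le s$ and $\mathbf y$, and put $\Phi=f^{(j)}(\cdot\,;\mathbf y)$. Replacing $c_j$ by 1, and the first $j$ summands by $\mathrm e_{X_1},\dots,\mathrm e_{X_j}$, changes the displayed expression by at most $C(s)\|f\|_{(s+1)}/r$. It then equals $B_r\Phi(F)$.

To compare $B_r\Phi(F)$ with $\Phi(F)$, replace the $r$ copies of $F$ in $F=r^{-1}(F+\dots+F)$ by $\mathrm e_{X_1},\dots,\mathrm e_{X_r}$, one at a time. At each step, the linear term in (S.3) has conditional mean zero and the remainder is at most $2\|f\|_{(s+2)}/r^2$. This proves (S.12). An $O(1/r)$ bound of this type for $B_r\Phi-\Phi$ is known; see Chassagneux, Szpruch and Tse (2022).

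The first bound in (S.12) gives $\|f_l\|_{(12)}\le2^l\|\theta\|_{(12)}$. For $l\ge6$, we apply the second bound to the last six steps of the recursion and obtain $\|f_l\|_{(0)}\le C2^{-6l}\|f_{l-6}\|_{(12)}\le C2^{-5l}$. The cases $l<6$ are absorbed in the constant. ∎

The next lemma adapts the decoupling method of Yoshihara (1976) to nonstationary data.

**Lemma S.2.** *Let $K$ be a kernel in $r$ variables with $|K|\le1$. Let $I_1,\dots,I_r$ be intervals of length $g$, not necessarily distinct, and write $\widehat F_a=\widehat F_{I_a}$ and $\bar F_a=\bar F_{I_a}$. Put*

$$\Delta=K(\widehat F_1,\dots,\widehat F_r)-K(\bar F_1,\dots,\bar F_r),\qquad\Delta^{\rm lin}=\sum_aK(\bar F_1,\dots,\widehat F_a-\bar F_a,\dots,\bar F_r).$$

*Under Assumption 2.2, the following hold.*

*(a) $E\Delta^2\le Cr^3/g$.*

*(b) $E(\Delta-\Delta^{\rm lin})^2\le C_r\,g^{-1}\{g^{-1/2}+\sum_{u>g^{1/4}}\beta(u)\}$.*

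*(c) If the intervals are at mutual distance at least $g$, then $|E\Delta|\le2r\beta(g)$.*

*Proof.* Let $\Gamma$ be a bounded function of $Y_t$ and of observations at distance at least $u$ from $t$. Suppose that $\Gamma$ integrates to zero against $F_t$ in the argument $Y_t$, for all values of the other arguments. Then

$$|E\Gamma|\le6\beta(u)\sup|\Gamma|.\tag{S.13}$$

Indeed, the joint law of the past, $Y_t$ and the future is within $2\beta(u)$ of the triple product in $d_{TV}$. That product is within $\beta(u)$ of the product of $F_t$ with the joint law of past and future, under which $\Gamma$ has mean zero. For $u=0$ the bound is trivial.

(a) Telescoping gives $\Delta=\sum_a\Delta_a$, where

$$\Delta_a=K(\widehat F_1,\dots,\widehat F_{a-1},\widehat F_a-\bar F_a,\bar F_{a+1},\dots,\bar F_r).$$

Write $\widehat F_1,\dots,\widehat F_{a-1}$ as averages of $\mathrm e_{Y_t}$, and $\widehat F_a-\bar F_a$ as an average of $\mathrm e_{Y_t}-F_t$. Then $\Delta_a^2$ is an average, over $2a$ independent uniform time indices, of terms bounded by 4. Two of these indices are *centered*, meaning that they enter through $\mathrm e_{Y_t}-F_t$.

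Fix a centered index $t$. By (S.13), each term has expectation at most $24\sum_{t'}\beta(|t-t'|)$ in absolute value, where $t'$ runs over the other indices. Averaging over $t$ gives $E\Delta_a^2\le48r(1+2A)/g$, and (a) follows.

(b) Telescoping again writes $\Delta-\Delta^{\rm lin}$ as a sum of $\binom r2$ terms, each with two arguments of the form $\widehat F_a-\bar F_a$. The square of one such term is an average over at most $2r$ independent indices, four of which are centered. Let $d$ be the largest, over these four, of the distance to the nearest other index. By (S.13), the expected square is at most $C$ times the average of $\beta(d)$.

If $d\le g^{1/4}$, then at least two distinct pairs of indices are each within distance $g^{1/4}$. Each of two distinct pairs has a member outside the other, so this event has probability at most $C_r(g^{1/4}/g)^2$. If $d>g^{1/4}$, then $\beta(d)$ is at most the sum of $\beta(|t-t'|)\mathbf 1\{|t-t'|>g^{1/4}\}$ over all pairs. The average of this sum is at most $C_rg^{-1}\sum_{u>g^{1/4}}\beta(u)$. This proves (b).

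(c) The joint law of the $r$ blocks is within $(r-1)\beta(g)$ of the product law in $d_{TV}$. Under the product law, $K(\widehat F_1,\dots,\widehat F_r)$ has mean $K(\bar F_1,\dots,\bar F_r)$. ∎

**Lemma S.3.** *Let $\theta$ be curved and satisfy Assumption 2.1. Then there is a path $(G_u)_{0\le u\le1}$ in $\mathcal F$, Lipschitz in total variation, along which $\theta$ is constant and for which $\dot\theta_{G_0}(G_1-G_0)\ne0$.*

*Proof.* There are $H_0,H_1\in\mathcal F$ with $\theta(H_0)=\theta(H_1)$ such that $\theta$ is not constant along $H_x=(1-x)H_0+xH_1$. After changing the sign of $\theta$ if necessary, we may assume that the maximum of $\theta(H_x)$ over $[0,1]$ exceeds $\theta(H_0)$. Let $x^*\in(0,1)$ be the smallest maximizer, and put $F=H_{x^*}$. Then $\dot\theta_F(H_1-H_0)=0$, and $\theta(H_x)<\theta(F)$ for $x<x^*$.

Choose $G^+\in\mathcal F$ with $\dot\theta_F(G^+-F)>0$, and put $\Psi(x,s)=\theta((1-s)H_x+sG^+)$. This function is Lipschitz. By continuity, $\partial_s\Psi$ is bounded below by a positive constant for $(x,s)$ near $(x^*,0)$ with $s\ge0$. Hence, for $x$ in some interval $[x_1,x^*]$ with $x_1<x^*$, the equation $\Psi(x,s)=\theta(F)$ has a unique small root $s(x)\ge0$. This root is Lipschitz in $x$, with $s(x^*)=0$ and $s(x_1)>0$.

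Let $G_u=(1-s(x))H_x+s(x)G^+$, where $x=x^*+u(x_1-x^*)$. Then $G_0=F$, the functional $\theta$ is constant along the path, and

$$\dot\theta_F(G_1-F)=s(x_1)\,\dot\theta_F(G^+-F)>0.\qquad∎$$

## References

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences*, 139:6497–6505.

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. *Annals of Applied Probability*, 32:1929–1969.

Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. *Statistica Sinica*, 29:611–643.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106:746–762.

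Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation*, 33:331–363.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28:453–468.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*, 66:4392–4418.

Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association*, 118:1011–1022.

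Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. *Journal of the Royal Statistical Society: Series B*, 72:343–366.

Shao, X. and Zhang, X. (2010). Testing for change points in time series. *Journal of the American Statistical Association*, 105:1228–1240.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and m-dependent errors: A difference-based approach. *Scandinavian Journal of Statistics*, 44:346–368.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics*, 51:1586–1610.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36:646–664.

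Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 35:237–252.

Zhao, Z., Jiang, F. and Shao, X. (2022). Segmenting time series via self-normalisation. *Journal of the Royal Statistical Society: Series B*, 84:1699–1725. arXiv:2112.05331.

Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. *Journal of the American Statistical Association*, 108:726–740.
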